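\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\renewcommand{\vec}[1]{{\bf {#1}}}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\nil}{\mathit{nil}}
\newcommand{\slotin}{\mathit{in}}
\newcommand{\slotout}{\mathit{out}}
\newcommand{\Cmp}{\mathit{Cmp}}
\newcommand{\proofof}[1]{\medskip\noindent{\bf Proof of #1:}}

\begin{document}

\title{A Trichotomy for Entailments with a Fixed Antecedent in
Separation Logic with Recursive Definitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Entailment between recursive predicates of Separation Logic is decidable
when all rules are progressing, connected and established, and is
undecidable in general. We determine, for each data structure, which of
these conditions the consequent has to meet. The antecedent is a fixed
predicate $A$ that meets all three. On the consequent, progress and
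connectivity together always suffice. If at least one of them is dropped
and establishment is kept, entailment is decidable exactly when $A$ has
polynomially many models of each size. If establishment is dropped as
well, it is decidable exactly when, in addition, the cells of these models
form no long cycles once boundedly many locations are ignored. One can
compute the class of $A$. Singly-linked lists, doubly-linked lists and
trees fall into three different classes. The proof also shows that
entailment between two unrestricted predicates is decidable over
garbage-free heaps with one selector.
\end{abstract}

\section{Introduction}

Separation Logic (SL) \cite{reynolds} describes the memory of a pointer
program as a collection of disjoint cells. Data structures of unbounded
size are specified by recursive predicates, such as those of Figure
\ref{fig:defs}. To verify a program against these specifications one has
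to decide entailments $A \models B$, which state that every model of the
{\em antecedent} $A$ is a model of the {\em consequent} $B$.

\begin{figure}[h]
\[\begin{array}{rcl}
list(x,y) & ::= & x \mapsto y ~\mid~ \exists z.~ x \mapsto z * list(z,y) \\
dll(x,p,y) & ::= & x \mapsto (y,p) ~\mid~ \exists z.~ x \mapsto (z,p) * dll(z,x,y) \\
tree(x) & ::= & x \mapsto (\nil,\nil) ~\mid~ \exists l,r.~ x \mapsto (l,r) * tree(l) * tree(r)
\end{array}\]
\caption{One predicate from each class of the trichotomy.}
\label{fig:defs}
\end{figure}

Iosif, Rogalewicz and \v{S}im\'a\v{c}ek \cite{irs} proved that entailment
is decidable under three conditions on the rules. {\em Progress} asks
each rule to allocate one cell, {\em connectivity} asks this cell to point
to the roots of the recursive calls, and {\em establishment} asks every
existential variable to be allocated eventually. They justify the
conditions by examples on which their method fails. Later work showed that
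the unrestricted problem is undecidable \cite{aghko}.

This does not tell a user what is possible for a given data structure. A
program may manipulate only doubly-linked lists, while its specification
defines predicates that consume a list from both ends, or in pieces whose
order is left open. Are such entailments decidable? We answer this
question for every antecedent that is a single predicate of the fragment
of \cite{irs}, and for each of the eight sets of conditions that can be
imposed on the consequent.

Two properties of the antecedent $A$ decide the matter. It is {\em sparse}
if it has polynomially many models of each size. It has {\em short rings}
if, apart from boundedly many locations, its models contain no long cycle
of cells in which neighbours mention a common location.

\begin{center}
\begin{tabular}{l|l|ccc}
Conditions on the consequent~ & ~Decidable exactly when & ~$list$~ & ~$dll$~ & ~$tree$ \\ \hline
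P+C, P+C+E & ~always & yes & yes & yes \\
E, P+E, C+E & ~$A$ is sparse & yes & yes & no \\
none, P, C & ~$A$ is sparse, with short rings~ & yes & no & no
\end{tabular}
\end{center}

Most of the work goes into the last row. An unrestricted consequent may
describe unboundedly many pieces of a heap without saying how they fit
together, and may forbid some ways of fitting them by disequalities. Its
models may have unbounded tree width and need not be definable in Monadic
Second Order Logic (MSO), so neither ingredient of \cite{irs} is
available. For antecedents with short rings, we express the assembly of
the pieces as an Euler trail problem, and we satisfy the disequalities by
exchanging pieces. For antecedents with long rings, we show that the
consequent can use the heap to compare two lengths, and can thereby
simulate a register machine.

\subsubsection{Related Work}
Decision procedures for a built-in list predicate were given in
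\cite{bco,chopw}. The fragment of \cite{irs} has a 2EXPTIME-complete
entailment problem \cite{eip-hard,mpz}. Echenim, Iosif and Peltier
replaced establishment by restrictions on equalities and disequalities,
and relaxed the conditions on the antecedent \cite{eip-beyond,eip-unify}.
In those classes the consequent is still progressing and connected. They
also proved undecidability when establishment is dropped on both sides
\cite{eip-undec}. Bozec et al.\ \cite{bpps} give a partial procedure that
rewrites definitions into the fragment, and \cite{bbiz,ciz} define related
MSO-definable classes of graphs. The undecidability proofs of
\cite{aghko,eip-undec} do not classify antecedents. We know of no earlier
classification of this kind, and of no earlier decision procedure for
entailments between a recursive antecedent and unrestricted consequents.

The first row of the table is a small adaptation of \cite{irs}, included
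for completeness. The second row is the counterpart for heaps of a theorem
of Hopcroft \cite{hopcroft}: inclusion of a fixed context-free language in
a given one is decidable exactly when the fixed language is bounded. Its
positive half follows the use of semilinear sets by Ginsburg and Spanier
\cite{gs}. For the third row we use Conway's iterations \cite{conway}, and
an exchange argument in the spirit of graph packing \cite{ss}.

\section{Preliminaries}

\subsubsection{Stores, Heaps and States.}
Let $Loc$ be an infinite set of locations containing $null$, and let
$\mathcal{S} \geq 1$ be the number of selectors. A {\em heap} is a finite
partial map from $Loc \setminus \{null\}$ to tuples of between $1$ and
$\mathcal{S}$ locations. The elements of its domain are {\em cells}. A cell
{\em mentions} its own address and each of its fields. We fix variables
$x_1,\ldots,x_m$ and call them, together with $\nil$, the {\em constants}.
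A {\em state} consists of a heap and a store, which gives each constant a
value and maps $\nil$ to $null$. States are considered up to isomorphism.
A state is {\em garbage-free} if every cell is reachable from the value of
a constant.

\subsection{Separation Logic with Recursive Definitions}

A {\em system} is a finite set of rules of the form
\[P(\vec{y}) ~::=~ \exists \vec{z} ~.~ \Sigma * P_1(\vec{u}_1) * \ldots * P_r(\vec{u}_r) \wedge \Pi .\]
The {\em head} $\Sigma$ is a possibly empty separating conjunction of {\em
atoms} $\alpha \mapsto (\beta_1,\ldots,\beta_k)$. Such an atom {\em
allocates} $\alpha$. The $P_i(\vec{u}_i)$ are {\em calls}, and $\Pi$ is a
conjunction of equalities and disequalities. All variables belong to
$\vec{y}$ or $\vec{z}$, or are $\nil$.

An {\em unfolding tree} of $P$ is a finite tree labelled by rules, with a
rule of $P$ at the root and, at each node, one child for each call,
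labelled by a rule of the called predicate. Its {\em formula} is obtained
by expanding all calls, with the variables of different nodes renamed
apart. A state satisfies this formula if, for some valuation, the pure
constraints hold and the atoms describe the cells of the heap bijectively.
The {\em models} of $P$ are the models of the formulae of its unfolding
trees. The antecedent and the consequent have the parameters
$x_1,\ldots,x_m$.

Equalities and parameter passing generate an equivalence on the variables
of an unfolding tree, whose blocks we call {\em classes}. A {\em port} is a
constant or an occurrence of a variable in an atom. The address and the
fields of a cell are likewise its ports.

\begin{definition}\label{def:pce}
A system is:
\begin{description}
\item[(P)] {\em progressing} if each head consists of exactly one atom;
\item[(C)] {\em connected} if each head allocates the first parameter, and
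the first argument of each call is a field of an atom of the head;
\item[(E)] {\em established} if, in each unfolding tree of each predicate,
the class of each existential variable contains an allocated variable.
\end{description}
A predicate of a system that has all three properties is a {\em PCE
predicate}.
\end{definition}
These are the conditions of \cite{irs}, in the form that has become usual.
There, connectivity is defined only for progressing rules. Our wording
extends it to larger heads.

\paragraph{Remark.}
A rule with a nonempty head can be {\em split} into a sequence of
progressing rules, by means of new predicates that receive all its
variables as parameters. Splitting preserves models and establishment, but
not connectivity. \qed

\subsection{Monadic Second Order Logic and Semilinear Sets}

We use the following standard facts, all of which are effective
\cite{ce}. A set of finite labelled ranked trees is MSO-definable if and
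only if it is regular. If a structure is obtained from a tree by an MSO
interpretation, possibly with several copies of each node, then its MSO
properties are MSO properties of the tree. For each MSO formula
$\varphi(X_1,\ldots,X_d)$ on trees, the vectors $(|X_1|,\ldots,|X_d|)$ of
its models form a semilinear set ({\em Parikh's theorem}). Semilinear
sets, that is, finite unions of sets $\vec{b} + \nat\vec{p}_1 + \ldots +
\nat\vec{p}_k$, are exactly the sets definable in Presburger arithmetic,
which is decidable. The vectors $\vec{p}_i$ are called {\em periods}.

On states, MSO has one edge relation for each selector and can name the
constants. The translation of \cite{irs} does not need establishment:

\begin{lemma}\label{lem:mso}
The models of a predicate of a progressing and connected system are
effectively MSO-definable. The unfolding trees that a state satisfies
correspond bijectively to an MSO-definable set of labellings of its cells
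by rules.
\end{lemma}
The proofs are collected in Appendix \ref{app:proofs}.

\section{Decidability of Entailment for a Fixed Antecedent}

\begin{definition}
A predicate is {\em sparse} if the number of its models with at most $n$
cells is bounded by a polynomial in $n$.
\end{definition}

\begin{definition}
Let $X$ be a set of locations. A {\em ring avoiding $X$} is a cyclic
sequence of at least three distinct cells, in which any two consecutive
cells mention a common location outside $X$. A predicate has {\em short
rings} if there is a $k$ such that each of its models has a set $X$ of at
most $k$ locations for which all rings avoiding $X$ have at most $k$ cells.
\end{definition}

\paragraph{Example.}
A model of $list$ or $dll$ is determined by its length and by the places
to which the constants point, so both are sparse. The predicate $tree$ is
not. In a model of $list(x,y)$, no ring avoids the value of $y$. In a
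doubly-linked list, the cells $j$ and $j+2$ both mention the cell $j+1$.
Each long stretch therefore contains a long ring, which goes forward along
the even cells and returns along the odd ones. Hence $dll$ does not have
short rings. \qed

\begin{theorem}\label{thm:main}
Let $A$ be a PCE predicate and let $\mathcal{C} \subseteq
\{\mathrm{P},\mathrm{C},\mathrm{E}\}$. Consider the problem of deciding $A
\models B$, given a predicate $B$ whose system meets the conditions in
$\mathcal{C}$.
\begin{enumerate}
\item If $\mathcal{C}$ contains both $\mathrm{P}$ and $\mathrm{C}$, the
problem is decidable.
\item Otherwise, if $\mathcal{C}$ contains $\mathrm{E}$, it is decidable if
and only if $A$ is sparse.
\item Otherwise, it is decidable if and only if $A$ is sparse and has
short rings.
\end{enumerate}
The decision procedures are uniform in $A$. One can decide whether $A$ is
sparse and, if so, whether it has short rings.
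\end{theorem}

Section \ref{sec:models} describes the models of $A$. Sections
\ref{sec:dec} and \ref{sec:undec} give the decision procedures and the
reductions.

\section{The Models of the Antecedent}\label{sec:models}

We first put unfolding trees and models in bijection. From now on the
constants are passed to all predicates, as extra parameters that we do not
write.

\begin{lemma}\label{lem:normal}
From a PCE predicate one can compute an equivalent PCE predicate $A$ with
the following properties.
\begin{enumerate}
\item Equalities occur only at the root of an unfolding tree, between
constants.
\item Each unfolding tree of $A$ has exactly one model. In it the
existential variables have pairwise distinct values, different from those
of the constants.
\item Distinct unfolding trees of $A$ have non-isomorphic models.
\item Each rule occurs in some unfolding tree of $A$.
\end{enumerate}
\end{lemma}
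We assume that $A$ has this form. If $\mathcal{F}$ is a regular set of
unfolding trees of $A$, then a product with a tree automaton gives a PCE
predicate $A \setminus \mathcal{F}$, whose models are those of the trees
outside $\mathcal{F}$.

\subsection{Loops and Chains}

A {\em context} is an unfolding tree in which one call, the {\em hole}, is
left open. We write composition of contexts as juxtaposition. A {\em loop}
at $P$ is a nonempty context whose root and hole both have the predicate
$P$. Its {\em parameter map} is the partial map that sends $i$ to $j$ if
the $i$-th argument of the hole is the $j$-th parameter of the root. These
maps compose, so each loop has a power whose map is idempotent.

\begin{lemma}\label{lem:chain}
Let $E$ be a loop at $P$ with an idempotent map $e$. Let $D$ be a context
from $A$ to $P$ that ends with $E$, and let $F$ be an unfolding tree of $P$
that begins with $E$. Let $C_1,\ldots,C_n$ be loops with map $e$ that begin
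and end with $E$. Then the formula of $D C_1 \cdots C_n F$ has the form
\[\exists \vec{g},\vec{z}_0,\ldots,\vec{z}_n ~.~ D(\vec{z}_0,\vec{g}) *
C_1(\vec{z}_0,\vec{z}_1,\vec{g}) * \ldots *
C_n(\vec{z}_{n-1},\vec{z}_n,\vec{g}) * F(\vec{z}_n,\vec{g}),\]
where each factor is a formula without calls that depends only on the
piece it is named after. Each variable of $\vec{z}_j$ is allocated in one
of the two adjacent factors. The first one is a field in the left factor
and the root of the right factor.
\end{lemma}
We call this formula a {\em chain}. The constants and the variables
$\vec{g}$ are {\em global}.

A {\em scheme} is a family of unfolding trees $t(\vec{n})$, $\vec{n} \in
\nat^d$, obtained from a fixed tree by inserting $C_i^{n_i}$ at a fixed
place, for $i=1,\ldots,d$. Each $C_i$ is a loop with an idempotent map. In
the fixed tree, the $i$-th place lies between two copies of $C_i$. These
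$2d$ copies are disjoint and have no place in their interior. The inserted
part $C_i^{n_i}$ is a {\em tube}, and its copies of $C_i$ are {\em slices}.
Lemma \ref{lem:chain} applies to each tube, with $E = C_i$. We write
$h(\vec{n})$ for the model of $t(\vec{n})$.

\begin{lemma}\label{lem:growth}
Exactly one of the following holds, and one can decide which.
\begin{enumerate}
\item $A$ is sparse, and its unfolding trees form a computable finite
union of schemes.
\item $A$ is not sparse, and there are $D$, $F$ and loops $C_0,C_1$ as in
Lemma \ref{lem:chain} such that the trees $D C_w F$, $w \in \{0,1\}^+$, are
pairwise distinct. Here $C_{a_1 \ldots a_n} = C_{a_1} \cdots C_{a_n}$.
\end{enumerate}
\end{lemma}

\subsection{Tubes and Necklaces}

The {\em graph} $G$ of a tube is obtained by extending its chain to slices
indexed by $\mathbb{Z}$. The vertices are the atoms, and two atoms are
adjacent if they share a variable that is not global. This graph is
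invariant under translation, and its edges join equal or consecutive
slices. It is connected, because the address of each atom of a slice is a
non-global field of its parent. By Lemma \ref{lem:normal}, two cells of
the tube in $h(\vec{n})$ mention a common non-global location exactly when
they are adjacent in $G$. A vertex is {\em separating} if it lies on all
paths between the slices $-a$ and $a$, for all large $a$.

The translates of a separating vertex cut the tube into a row of equal
beads. We define the resulting families of states independently of $A$.

\begin{definition}\label{def:necklace}
A {\em necklace family} is a family of states $h(\vec{n})$, $\vec{n} \in
(\nat\setminus\{0\})^d$, given by finite data as follows.
\begin{itemize}
\item The state has a fixed number of {\em base cells} and $d$ {\em rows}.
Row $i$ is a sequence of $n_i$ {\em beads}. Each bead has one cell in each
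{\em slot} of a finite set $S_i$, which contains two distinct slots
$\slotin$ and $\slotout$. The cell in the slot $\slotout$ of a bead is also
in the slot $\slotin$ of the next bead, and is called a {\em joint}. There
are no other coincidences between cells.
\item Each cell has a {\em role}. Each base cell, and the first and last
cell of each row, has a {\em unique} role. The joints of a row share one
role, and there is one role for each remaining slot.
\item The role of a cell fixes its number of fields. It gives each port
either a {\em global name}, or a {\em local name} of the row together with
a slot of the cell that {\em owns} the port. Constants have global names.
Two ports have the same value if and only if they have the same global
name, or have the same local name and owners in the same bead.
\end{itemize}
\end{definition}

\paragraph{Example.}
In a singly-linked list, a bead consists of two consecutive cells. There
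is one local name. It is carried by the field of the cell in $\slotin$ and
by the address of the cell in $\slotout$. \qed

\begin{lemma}\label{lem:necklace}
A sparse $A$ has short rings if and only if the graph of each tube of its
schemes has a separating vertex, and this is decidable. In that case the
models of $A$ form a computable finite union of necklace families.
\end{lemma}

\section{From Entailment to Presburger Arithmetic}\label{sec:dec}

\subsection{Established Consequents}

An unfolding tree of an established predicate determines its model, up to
the choice of the places to which the constants point. Hence MSO can test,
on the tree, whether this model belongs to a scheme, and Parikh's theorem
counts the slices.

\begin{lemma}\label{lem:est}
For a scheme of $A$ and an established predicate $B$, the set $\{\vec{n}
\mid h(\vec{n}) \models B\}$ is effectively semilinear.
\end{lemma}

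\subsection{Unrestricted Consequents}

Fix a necklace family and an arbitrary predicate $B$. Take an unfolding
tree of $B$ and give each of its atoms a role with the right number of
fields. Each port then has a name.

An {\em item} is an atom together with a slot that its role fills. An atom
with the role of a joint gives two items, and there is a {\em link} from
its item $\slotout$ to its item $\slotin$. Two items are {\em tied} if they
own ports of the same class. The connected components of this relation are
the {\em fragments}, and the {\em type} of a fragment is its set of slots.
Two fragments {\em clash} if they own ports with the same local name whose
classes are related by a disequality. The tree with its roles is {\em
admissible} if:
\begin{enumerate}
\item each unique role is used exactly once;
\item all ports of a class have the same name;
\item no disequality relates a class to itself, or relates two classes
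with the same global name;
\item no fragment has two items in the same slot or clashes with itself.
\end{enumerate}
All these notions are MSO-definable on the tree. An {\em arrangement} of a
row is a partition of its fragments into beads, with one item per slot in
each bead, such that the links order the beads into a single path. It is
{\em correct} if no bead contains two clashing fragments.

\begin{lemma}\label{lem:arr}
$h(\vec{n}) \models B$ if and only if some admissible tree has, for each
$i$, a correct arrangement of row $i$ with $n_i$ beads.
\end{lemma}

The rows are independent, so we consider a single one, and we first ignore
the clashes. The links make the fragments that contain $\slotin$ or
$\slotout$ into disjoint paths and cycles. A cycle rules out any
arrangement. We call the maximal paths {\em strands}. The {\em source} of a
strand is $\vdash$ if it contains the first item of the row, and is the
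type of its first fragment otherwise. Its {\em target} is $\dashv$ if it
contains the last item of the row, and is the type of its last fragment
otherwise.

\begin{lemma}\label{lem:euler}
If the links form no cycle, the existence of an arrangement is a
computable Presburger condition on the number of fragments of each type
and the number of strands with each source and target.
\end{lemma}

There may be unboundedly many clashes, and one fragment may clash with
almost all the others. However, the graph of clashes has bounded tree
width. This allows us to place a few fragments explicitly, and to replace
the remaining clashes by a colouring. Let $\theta$ be the number of
nonempty sets of slots.

\begin{definition}\label{def:cert}
A {\em $\kappa$-certificate} consists of at most $\kappa$ disjoint beads
without clashes, called {\em frozen}, and a colouring of the remaining
fragments with at most $\kappa$ colours, such that:
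\begin{enumerate}
\item some arrangement contains the frozen beads;
\item any two remaining fragments that clash have the same colour;
\item if $m_\tau$ fragments of type $\tau$ remain, then each colour has at
most $m_\tau/(8\theta)$ of them.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:cert}
From $B$ and the family one can compute $\kappa$ such that a row of an
admissible tree has a correct arrangement if and only if it has a
$\kappa$-certificate.
\end{lemma}

A certificate can be guessed in MSO, and checked by MSO and Presburger
conditions. This gives the main positive result.

\begin{theorem}\label{thm:semilinear}
For a necklace family and an arbitrary predicate $B$, the set $\{\vec{n}
\mid h(\vec{n}) \models B\}$ is effectively semilinear.
\end{theorem}

\begin{corollary}\label{cor:one}
For $\mathcal{S}=1$, it is decidable whether a Boolean combination of
arbitrary recursive predicates has a garbage-free model. In particular,
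entailment over garbage-free states is decidable, with no condition on the
rules of either side.
\end{corollary}

\section{The Undecidable Cases}\label{sec:undec}

Both reductions choose a regular set $\mathcal{F}$ of unfolding trees of
$A$. The consequent has the rules of $A \setminus \mathcal{F}$ and those of
a further predicate $B'$. By Lemma \ref{lem:normal}, the entailment holds
exactly when the models of all trees in $\mathcal{F}$ satisfy $B'$. We make
$B'$ connected. Splitting its rules then gives a progressing version.

\subsection{Antecedents That Are Not Sparse}

Take $D,C_0,C_1,F$ from Lemma \ref{lem:growth}, and let $\mathcal{F} = \{D
C_w F \mid w \in \{0,1\}^+\}$. Consider a linear grammar with axiom $N_0$,
whose productions have the forms $N \rightarrow u N' v$ and $N \rightarrow
u$, with $u$ nonempty. Writing $C_u(\vec{z},\vec{z}',\vec{g})$ for the part
of a chain that spells $u$, we translate the grammar into the rules
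\[\begin{array}{rcl}
B' & ::= & \exists \vec{g},\vec{z},\vec{z}' ~.~ D(\vec{z},\vec{g}) *
F(\vec{z}',\vec{g}) * N_0(\vec{z},\vec{z}',\vec{g}) \\
N(\vec{z},\vec{z}',\vec{g}) & ::= & \exists \vec{y},\vec{y}' ~.~
C_u(\vec{z},\vec{y},\vec{g}) * C_v(\vec{y}',\vec{z}',\vec{g}) *
N'(\vec{y},\vec{y}',\vec{g}) \\
N(\vec{z},\vec{z}',\vec{g}) & ::= & C_u(\vec{z},\vec{z}',\vec{g}).
\end{array}\]
If $v$ is empty, we omit $C_v$ and use $\vec{z}'$ in place of $\vec{y}'$.

\begin{lemma}\label{lem:dense}
If $A$ is not sparse, then $A \models B$ is undecidable for connected and
established $B$, and for progressing and established $B$.
\end{lemma}

\subsection{Comparing Lengths in a Tube}

Now let $A$ be sparse, and let $G$ be the graph of a tube with no
separating vertex. An {\em embedding} of a graph into $G$ is an injective
map on vertices that preserves edges. A consequent can require a graph to
embed into $G$, but it cannot in general choose the embedding. We
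therefore look for graphs all of whose embeddings behave well.

\begin{lemma}\label{lem:wall}
There is a finite connected subgraph $W$ of $G$ such that the image of
every embedding of $W$ into $G$ contains a whole slice.
\end{lemma}

An {\em $(r,b)$-comparator} consists of two copies of $W$ and two paths
with $r \geq 1$ and $b \geq 1$ vertices, all four disjoint. The first
vertex of each path is adjacent to some vertex of the first copy, and its
last vertex to some vertex of the second copy. In an embedding the copies
of $W$ block the tube, so the length of one path limits the length of the
other.

\begin{lemma}\label{lem:cmp}
There are positive integers $r_0,b_0,p,q$ with the following property. For
$x,y \in \nat$, let $\Cmp(x,y)$ be the set of $(r_0+xp,\,
b_0+yq)$-comparators. If $x=y$, some member of $\Cmp(x,y)$ embeds into $G$.
If $x<y$, none does.
\end{lemma}

\subsection{Simulating an Iteration}

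An {\em iteration} is given by a modulus $M$, a starting value $m_0 \geq
1$, and positive rationals $a_i$ for some of the residues $i \in
\{1,\ldots,M\}$, such that $a_i x$ is an integer whenever $x \equiv i
\pmod M$. Put $f(x) = a_i x$ for such $x$, and leave $f$ undefined on the
other residues. It is undecidable whether the sequence $m_{j+1} = f(m_j)$
goes on forever \cite{conway}.

Set the exponents of the other tubes to zero, and count one slice of our
tube as part of the context above it. We obtain trees $D C^n F$ with models
$h_n$. Let $\Gamma$ be the set of global variables that occur in the atoms
of a slice. They all occur in the atoms of $D$. Let $|F|$ be the number of
atoms of $F$.

Rules can {\em allocate a graph}, as follows. For each vertex they allocate
an {\em arbitrary cell}, that is, an atom with any number of fields, made
of fresh existential variables. For each edge they choose a port of each
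end, equate the two, and require them to differ from all of $\Gamma$. The
finitely many choices are alternative rules. A vertex remains available to
later rules if its variables are passed as parameters.

The predicate $B'$ has at most one call per rule. Its first rule allocates
the atoms of $D$ and passes $\Gamma$ on. An unfolding then goes through
stages $0,\ldots,J$, for any $J \geq 1$. Stage $j$ chooses a number $k_j
\geq 1$, where $k_0 = m_0$, and where $f(k_j)$ must be defined if $j<J$.
For each $j<J$, the stages $j$ and $j+1$ together allocate
\[|F|+1 \mbox{ members of } \Cmp(f(k_j),k_{j+1}) \quad\mbox{and}\quad
|F|+1 \mbox{ members of } \Cmp(k_{j+1},f(k_j)).\]
In each of these, stage $j$ allocates the copies of $W$ and the path whose
length depends on $f(k_j)$. Stage $j+1$ allocates the other path.

Finitely many rules suffice. For $k_j = i + M\ell$, each path built in
stage $j$ has a length that is an affine function of $\ell$, with
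coefficients in $\nat$ that depend on $i$. An opening rule chooses $i$, and
allocates the copies of $W$ and the constant parts of the paths. A second
rule, applied $\ell$ times, extends each path by its coefficient of $\ell$.
A closing rule attaches the ends of the paths. The parameters hold only
$\Gamma$, the current ends of the paths, and boundedly many copies of $W$.

Finally, we add arbitrary cells to all rules. Each rule after the first
allocates a new first parameter. Each rule with a call allocates a cell
that has the first argument of this call as one of its fields. This makes
$B'$ connected. Moreover, each rule may allocate up to $K$ further cells.
Let $\mathcal{F} = \{D C^n F \mid n \geq n_0\}$.

\begin{lemma}\label{lem:wild}
From the iteration one can compute $K$ and $n_0$ such that the sequence
$(m_j)$ goes on forever if and only if $h_n \models B'$ for all $n \geq
n_0$. Hence, if $A$ is sparse and does not have short rings, then $A
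\models B$ is undecidable for connected $B$, and for progressing $B$.
\end{lemma}

\section{Conclusions and Future Work}

We have classified the PCE predicates by the conditions that a consequent
must meet for entailment from them to be decidable. The growth of the set
of models determines whether progress and connectivity can be given up.
The rings of the models determine whether establishment can be given up
together with them.

We have not estimated the complexity of the procedures. The classification
concerns a single predicate as antecedent, in a logic without data
constraints. It remains open for antecedents that themselves violate the
three conditions, although Theorem \ref{thm:semilinear} decides every
entailment whose antecedent is known to have all its models in given
necklace families.

\appendix

\section{Deferred Proofs}\label{app:proofs}

\proofof{Lemma \ref{lem:mso}}
By progress, the nodes of a satisfied unfolding tree are in bijection with
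the cells. By connectivity, the root is the value of $x_1$, and the rule at
a cell tells which fields lead to its children. So the tree and the
labelling determine each other, and MSO can say that a labelling defines
an unfolding tree that spans the heap.

A variable of the tree is a pair of a cell and a variable of its rule. The
classes are given by a transitive closure, so they are MSO-definable. The
value of each port can be read in the state. We require the atoms to have
the right numbers of fields, and the ports of each class to have equal
values. For each disequality we require its two classes to be distinct
and, if both have ports, to have different values. These conditions are
necessary. They are also sufficient, since the classes without ports can
be given distinct fresh locations. \qed

\proofof{Lemma \ref{lem:normal}}
A {\em variant} of a rule is obtained by replacing some existential
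variables by constants or by other variables of the rule, deleting the
pure part, and declaring each remaining existential variable different
from all constants. A variant used at the root also specifies which
constants are equal and which are not. There are finitely many variants,
all progressing and connected. Call a tree of variants {\em proper} if,
after arguments are substituted for parameters and equal constants are
identified, each existential variable is allocated once, each constant at
most once, and $\nil$ never. A proper tree has exactly one model, which is
as in item 2 and is MSO-interpretable in the tree.

Each model of the given predicate is the model of a proper tree. To see
this, take an unfolding tree and a satisfying valuation. Replace an
existential variable whenever its value is that of a constant, of a
parameter of its rule, or of an earlier existential variable of its rule.
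The atoms still describe the same heap. Suppose that two surviving
variables have the same value. By establishment, both classes contain the
variable that allocates this value, so the classes coincide. This class
contains no constant, so its nodes form a subtree, and it contains a
parameter of each of these nodes but the top one. Both variables are
therefore quantified at the top node, and one would have been replaced.
Thus the surviving variables have distinct values, all allocated, and the
tree is proper.

Order the cells by the lexicographically least words of selectors that
label simple paths to them from $x_1$. This order is invariant under
isomorphism. It is MSO-definable, since a simple path is given by one set
of cells per selector, and two paths are compared at the first cell where
they part or one of them ends. It induces a lexicographic order on the
labellings of Lemma \ref{lem:mso}. Let $U$ be the set of proper trees $t$
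such that the model of $t$ satisfies the given predicate, and $t$ has the
least labelling among the proper trees of this model. By Lemma
\ref{lem:mso}, $U$ is MSO-definable, hence regular, and it has one tree for
each model.

Take the product of the variants with a deterministic bottom-up automaton
for $U$, and delete the useless rules. The unfolding trees of the new root
predicate are in bijection with $U$. Every unfolding tree of every new
predicate is a subtree of one of them, so the system is established. \qed

\proofof{Lemma \ref{lem:chain}}
Since $e$ is idempotent, it fixes each position in its image. Consider the
arguments passed at the cuts between the pieces. At the positions in the
domain of $e$, they are copies of the arguments at the fixed positions, so
they are the same at all cuts. They are constants or make up $\vec{g}$. At
the other positions they are constants or variables quantified in the copy
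of $E$ above the cut. These variables make up $\vec{z}_j$. Their positions
are outside the image of $e$, so the copy of $E$ below the cut does not
pass them on. They thus occur only in the two adjacent pieces, and are
allocated there by establishment. The first argument is a field of the
upper piece and is allocated by the lower one. It is not global, since
otherwise repeating $E$ would allocate it twice. \qed

\proofof{Lemma \ref{lem:growth}}
Read a context as a word along the path from its root to its hole. A
letter consists of a rule, the call that the path follows, and the
subtrees at the other calls. If all loops at $P$ commute, they are powers
of one primitive word $C_P$. This word is itself a loop, because its
letters record the predicates. Whether this case holds is decidable: the
loops at $P$ form a regular set of trees, and we compare it with the set of
powers of a shortest loop.

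Suppose that it holds for every $P$ that has loops. An unfolding tree of
$P$ is then a power of $C_P$, possibly empty, followed by a tree in which
$P$ does not occur below the root. Apply this recursively to the subtrees
of that root. It follows that each tree is obtained by inserting powers of
the $C_P$ into one of the finitely many trees in which no predicate
repeats along a branch. Choose $k$ such that all the $C_P^k$ have
idempotent maps. Write each exponent either as a number below $2k$, or as
$r + k(n+2)$ with $r<k$. This gives finitely many schemes. As $h(\vec{n})$
has at least $\sum_i n_i$ cells, $A$ is sparse.

Otherwise, there are loops $C,C'$ at some $P$ such that $K_0 = CC'$ and
$K_1 = C'C$ differ. The parameter maps of the loops at $P$ form a finite
semigroup. Choose a loop $E$ whose map $e$ is an idempotent of the minimal
ideal. The maps of $EK_0E$ and $EK_1E$ lie in a group with identity $e$.
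So, for a suitable $k$, both loops $C_a = (EK_aE)^k$ have the map $e$. They
are distinct words of equal length. Choose $D$ and $F$ as in Lemma
\ref{lem:chain}, where $F$ has more nodes than $C_0$ and $C_1$. In $C_wF$,
the path to $F$ always follows the largest subtree. Hence $C_wF = C_{w'}F$
implies that the two occurrences of $F$ are nested, so they coincide and $w
= w'$. By Lemma \ref{lem:normal}, there are $2^n$ models with $O(n)$ cells,
and $A$ is not sparse. \qed

\proofof{Lemma \ref{lem:necklace}}
The graph $G$ of a tube is MSO-interpretable in $\mathbb{Z}$ with the
successor, whose MSO theory is decidable \cite{buchi}. So one can decide
whether there is a separating vertex, and compute the data used below.

Suppose that $G$ has none. A vertex that meets all paths between two
slices would be separating. By Menger's theorem, any two slices are
therefore joined by two disjoint paths. Let $W'$ and $W''$ be finite
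connected subgraphs, far apart, each containing a slice. Shortening the two
paths, we obtain:
\begin{quote}
$(*)$ There are two disjoint paths outside $W' \cup W''$, each of which
leads from a neighbour of $W'$ to a neighbour of $W''$.
\end{quote}
Closing them inside $W'$ and $W''$ gives arbitrarily long cycles. For any
$k$, a long enough tube contains $k+1$ distant translates of a cycle with
more than $k$ vertices. They are rings that use pairwise disjoint sets of
locations, so one of them avoids any given $k$ locations. Thus $A$ does not
have short rings.

Suppose now that $c$ is a separating vertex of $G$, in slice $0$. Vertices
of equal or consecutive slices are at bounded distance. So, for some $a
\geq 1$, a component $R_0$ of $G - c$ contains all slices from $a$ on, and
meets no slice up to $-a$. Let $c_j$ and $R_j$ be the translates of $c$ and
$R_0$ by $2aj$ slices. Then $R_j \cup \{c_j\} \subseteq R_{j-1}$. Let bead
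$j$ be $\{c_{j-1}\} \cup (R_{j-1} \setminus R_j)$, with $c_{j-1}$ in the
slot $\slotin$ and $c_j$ in the slot $\slotout$. The atoms that contain a
given non-global variable form a clique. Take the largest $j$ such that
this clique meets $R_{j-1}$. The clique lies in bead $j$, and we assign the
variable to this bead. The assignment is invariant under translation by
$2a$ slices, so it defines local names and owners.

If all tubes have separating vertices, split each scheme according to the
small values and the residues of its exponents. Short tubes, and boundedly
many cells at both ends of the long tubes, become base cells. The
boundedly many locations not assigned to a complete bead get global names.
This gives finitely many necklace families. In these, a ring that avoids
the locations with global names stays inside one bead, since it cannot
pass through a joint twice. So $A$ has short rings. \qed

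\proofof{Lemma \ref{lem:est}}
Each class of an unfolding tree of $B$ contains a constant or an allocated
variable. Mark the tree with the equalities between constants and, for
each constant, with at most one atom whose address it equals. Merge the
classes accordingly. Call the marked tree consistent if no class is
allocated twice, the class of $\nil$ is not allocated, and no disequality
relates a class to itself. Giving distinct values to distinct classes then
yields a model of $B$, and every model arises in this way. Consistency is
MSO-definable, and this model is MSO-interpretable in the marked tree.

The trees of the scheme, with the roots of the slices of tube $i$ marked by
a set $X_i$, form a regular set. By Lemma \ref{lem:mso}, an MSO formula
with free variables $X_1,\ldots,X_d$ says that a state satisfies such a
marked tree. Translate it to the marked trees of $B$ and apply Parikh's
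theorem. \qed

\proofof{Lemma \ref{lem:arr}}
A satisfying valuation gives a bijection between the atoms and the cells
of $h(\vec{n})$. Transfer the roles and the beads along it. Ports of one
class have equal values, so they have the same name, and tied items lie in
one bead. Ports of classes related by a disequality have different values.
So they do not share a global name, and if they share a local name their
owners lie in different beads. Hence the tree is admissible and the
arrangements are correct.

Conversely, the arrangements give a bijection between the atoms and the
cells of $h(\vec{n})$ that preserves roles, and thus give a value to each
port. The ports of a class have the same name and, if it is local, owners
in the same bead. So they have a common value, which we give to the class.
The classes without ports get distinct fresh values. A disequality between
two classes with ports holds because their names differ, or because they
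have the same local name and belong to clashing fragments, which lie in
different beads. \qed

\proofof{Lemma \ref{lem:euler}}
The {\em shape} of a bead is the partition of the slots into the types of
its fragments. Choose a number of beads of each shape, so that each type is
used as often as it is available. Form a multigraph on the types and
$\vdash,\dashv$. Each strand gives an edge from its source to its target.
Each bead whose shape has distinct types $\sigma \ni \slotin$ and $\tau \ni
\slotout$ gives an edge from $\sigma$ to $\tau$.

An arrangement with these numbers, read from its first bead to its last,
is an Euler trail from $\vdash$ to $\dashv$. Conversely, such a trail
alternates between strands and beads, and tells how to join the strands
into one path. The fragments that contain both $\slotin$ and $\slotout$, or
neither, can then be distributed in any way that respects the shapes,
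since this does not affect the path. An Euler trail exists if and only if
the degrees are balanced except at its two ends, and the edges form a
connected graph. This is a Presburger condition on the multiplicities of
the edges. \qed

\proofof{Lemma \ref{lem:cert}}
We first bound the tree width of the graph of clashes. Form a graph on the
items and on the variables of the tree other than $\nil$. Its edges are the
equalities, the disequalities, the passing of parameters, and the pairs of
an item and the variable at a port that it owns. The unfolding tree gives a
tree decomposition, in which the bag of a node holds its variables, its
items and the parameters of its children. Its width is at most a number
$k$ computable from $B$. A fragment, together with the classes of the
ports it owns, is connected in this graph, and these sets are disjoint for
distinct fragments. So the graph of clashes is a minor of it, and has tree
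width at most $k$. Put $\kappa = 3^\theta \cdot 16\theta^2(k+1)$.

``$\Rightarrow$'' Let $M_\tau$ be the total number of fragments of type
$\tau$. In a graph of tree width $k$, for any set $U$ of vertices, one can
delete at most $\ell(k+1)$ vertices so that each component has at most
$|U|/\ell$ vertices of $U$. For this, repeatedly delete a lowest bag whose
subtree holds more than $|U|/\ell$ remaining vertices of $U$, and set this
subtree aside. Apply this to each type, with $\ell = 16\theta$, and let $N$
be the set of deleted fragments. While some type $\tau$ has a fragment
outside $N$ and $M_\tau < 2|N|$, add all its fragments to $N$. Each step at
most triples $|N|$, so in the end $|N| \leq \kappa$.

Give each component outside $N$ its own colour. Merge two colours as long
as the result has at most $M_\tau/(16\theta)$ fragments of each type
$\tau$. In the end, all colours but at most one have more than
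$M_\tau/(32\theta)$ fragments of some type $\tau$. So there are at most
$32\theta^2+1 \leq \kappa$ colours. In a correct arrangement, freeze the
beads that meet $N$. A bead has at most one fragment of each type. If a
fragment of type $\tau$ remains, then $m_\tau \geq M_\tau - |N| \geq
M_\tau/2$, which gives condition 3 of Definition \ref{def:cert}. Conditions
1 and 2 hold by construction.

``$\Leftarrow$'' We consider only arrangements that contain the frozen
beads, and only fragments outside these beads. Order the types linearly,
by increasing $m_\tau$. A fragment of type $\tau$ {\em fits} a bead if its
colour differs from those of the fragments of that bead whose types
precede $\tau$. Let $b_\tau$ be the number of fragments of type $\tau$ that
do not fit their own bead. Choose an arrangement for which the vector
$(b_\tau)_\tau$ is lexicographically least. If it is zero, then no bead has
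two fragments of one colour, and the arrangement is correct.

Suppose that a fragment $\phi$ of type $\tau$ does not fit its bead. Call
two fragments of type $\tau$ {\em compatible} if each fits the bead of the
other. A bead excludes at most $\theta$ colours, so at most $m_\tau/8$
fragments of type $\tau$ fail to fit it. A given colour occurs at most
$\sum_{\sigma<\tau} m_\sigma/(8\theta) \leq m_\tau/8$ times in the earlier
types, so a fragment fails to fit at most $m_\tau/8$ beads. Each fragment
is thus incompatible with at most $m_\tau/4$ others. Condition 3 gives
$m_\tau \geq 8$, so $2(m_\tau/4+1) < m_\tau$. Hence $\phi$ is one of three
distinct, pairwise compatible fragments $\phi_1,\phi_2,\phi_3$. Number them
so that their beads $\beta_1,\beta_2,\beta_3$ occur in this order along the
path.

We permute the three fragments cyclically. If $\tau$ contains both
$\slotin$ and $\slotout$, or neither, the beads still form one path. If
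$\tau$ contains only $\slotout$, put $\phi_2,\phi_3,\phi_1$ into
$\beta_1,\beta_2,\beta_3$, respectively. The new path runs up to $\beta_1$,
then through the old interval $(\beta_2,\beta_3]$, then through
$(\beta_1,\beta_2]$, and then through the beads after $\beta_3$. The case
where $\tau$ contains only $\slotin$ is symmetric. All three fragments now
fit their beads. So $b_\tau$ has decreased, while $b_\sigma$ is unchanged
for $\sigma<\tau$, a contradiction. \qed

\proofof{Theorem \ref{thm:semilinear}}
By Lemmas \ref{lem:arr} and \ref{lem:cert}, $h(\vec{n}) \models B$ if and
only if some admissible tree has, in each row $i$, a $\kappa$-certificate
and $n_i$ items in the slot $\slotin$. Roles, colours and membership in the
frozen beads are finitely many labels on the tree. Regard each frozen bead
as a single fragment. MSO checks admissibility, the validity of the frozen
beads, condition 2 of Definition \ref{def:cert}, and the absence of cycles
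of links. It also defines sets with one item for each fragment of a given
type and colour, for each frozen bead, and for each strand with a given
source and target. By Parikh's theorem, the sizes of these sets, together
with $\vec{n}$, range over a computable semilinear set. Condition 3 is
linear in these sizes, and condition 1 is a Presburger condition by Lemma
\ref{lem:euler}. Impose both and project onto $\vec{n}$. \qed

\proofof{Corollary \ref{cor:one}}
A garbage-free heap with one selector is a union of at most $m$ paths or
lassos. Call a location of the state special if it is the value of a
constant, is unallocated, or has two predecessors. There are $O(m)$ special
locations, and the other cells form $O(m)$ disjoint paths between them.
Take the paths with at least two cells as rows, and all remaining cells as
base cells. The garbage-free states thus form a computable finite union of
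necklace families. On each family, Theorem \ref{thm:semilinear} turns the
Boolean combination into a Presburger formula. \qed

\proofof{Lemma \ref{lem:dense}}
By Lemma \ref{lem:chain}, the formulae of the unfolding trees of $B'$ are
those of the trees $DC_wF$, for $w$ in the language $L$ of the grammar. By
Lemmas \ref{lem:normal} and \ref{lem:growth}, the entailment holds if and
only if $L = \{0,1\}^+$. The rules are connected because each $u$ is
nonempty. Each nonterminal derives only nonempty words, so both factors
adjacent to a quantified tuple $\vec{y}$ or $\vec{y}'$ belong to the
unfolding of its rule. The internal variables of a factor are allocated in
that factor, and the first rule unfolds to a whole formula of $A$. So the
rules are established.

It remains to see that $L = \{0,1\}^+$ is undecidable for grammars of our
form. Let $\mu,\nu : \Delta^* \rightarrow \Delta^*$ be an instance of
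Post's correspondence problem, and write $\tilde{y}$ for the reversal of
$y$. Let $R_\mu$ be the regular set of words $x\#\tilde{y}$ such that
either $x$ is empty and $y$ is not, or $x$ begins with a letter $a$ and
$\mu(a)$ is not a prefix of $y$. The productions $N \rightarrow a N
\widetilde{\mu(a)}$, together with right-linear productions that derive
$R_\mu$ from $N$, generate $\{x\#\tilde{y} \mid y \neq \mu(x)\}$. Take the
union with the same language for $\nu$, and encode the letters by binary
words of equal length. Add, by right-linear productions, the nonempty
binary words that encode no word of $\Delta^+\#\Delta^*$. The grammar has
the required form, and it generates $\{0,1\}^+$ exactly when the instance
has no solution. \qed

\proofof{Lemma \ref{lem:wall}}
Let $s$ be the size of a slice, and let $v_j$ be the translate of a fixed
vertex to slice $j$. The distance $d(v_0,v_k)$ is subadditive in $k$ and at
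least $k$, so $d(v_0,v_k)/k$ tends to some $\delta \geq 1$. Each vertex of
slice $j$ is at bounded distance from $v_j$. So vertices that are $k$
slices apart have distance $\delta k + o(k)$, uniformly.

Let $W_k$ consist of the slices $1,\ldots,k$ and a shortest path between
any two of their vertices. An embedding does not increase distances. The
images of the $sk$ vertices of these slices are therefore pairwise within
distance $\delta k + o(k)$, and lie in $k + o(k)$ consecutive slices. If no
slice is covered, then $sk \leq (s-1)(k+o(k))$. This is false for large
$k$, and we take $W = W_k$ for such a $k$. \qed

\proofof{Lemma \ref{lem:cmp}}
Let $Q$ be the set of pairs $(r,b)$ such that some $(r,b)$-comparator
embeds into $G$. The vertices and edges of $n$ consecutive slices are
MSO-interpretable in a word of length $n$. MSO can say that two sets of
vertices are the paths of an embedded comparator, so $Q$ is semilinear. It
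is symmetric. It is infinite, by $(*)$ applied to distant translates of
$W$.

Consider an embedded comparator. By Lemma \ref{lem:wall}, each copy of $W$
covers a slice. Each path, together with one copy of $W$, is connected and
avoids the slice covered by the other copy. So both paths lie between the
two slices. The first path and the two copies form a connected graph with
$r+2|W|$ vertices, which spans at most that many slices. Hence $b \leq
s(r+2|W|)$, and symmetrically.

It follows that each nonzero period of $Q$ has two positive components.
Choose one, $(p',q')$, for which $q'/p'$ is largest, and let $(r_0,b_0)$ be
the base of a linear set that has this period. The function $p'b - q'r$
increases along no period, so it is bounded above on $Q$ by some $c$. Put
$(p,q) = k(p',q')$. At $(r_0+xp,\, b_0+yq)$ the function has the value
$p'b_0 - q'r_0 + kp'q'(y-x)$. For large $k$, this exceeds $c$ whenever
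$x<y$. For $x=y$ the pair belongs to the chosen linear set. \qed

\proofof{Lemma \ref{lem:wild}}
Suppose that $h_n \models B'$. The atoms of $D$ are connected from $x_1$,
so they are matched with the cells of $D$ in $h_n$, and $\Gamma$ gets its
intended values. Among $|F|+1$ disjoint comparators, one uses no cell of
$F$. It lies in the slices, and its edges are witnessed by non-global
locations, so it embeds into $G$. Lemma \ref{lem:cmp} gives $k_{j+1} \leq
f(k_j)$ and $f(k_j) \leq k_{j+1}$. Thus $k_j = m_j$ for all $j \leq J$. If
the sequence stops, this bounds the number of rules applied, and hence
$n$. So $h_n \not\models B'$ for large $n$, whatever $K$ and $n_0$ are.

Suppose that the sequence goes on forever, and put $\sigma_J = m_0 + \ldots
+ m_J$. The unfolding with $k_j = m_j$ for $j \leq J$ applies between
$\sigma_J/M$ and $O(\sigma_J)$ rules, and its comparators have
$O(\sigma_J)$ vertices in total. By Lemma \ref{lem:cmp} they can be chosen
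to embed into $G$. They are connected, so suitable translates occupy
disjoint parts of $O(\sigma_J)$ consecutive slices. Each call also needs a
cell that points to another cell, and two further slices provide such a
pair. Therefore $c\sigma_J$ slices suffice, for a constant $c$ that is
computable from the iteration and does not depend on $K$.

Let $a$ be an integer that bounds all the $a_i$, so that $\sigma_{J+1} \leq
(1+a)\sigma_J$, and put $n_0 = c(1+a)m_0$. Given $n \geq n_0$, take the
largest $J \geq 1$ with $c\sigma_J \leq n$. Then $n < c(1+a)\sigma_J$, so
$h_n$ has at most $c'\sigma_J$ cells, for a computable $c'$. With $K =
Mc'$, the optional cells of the rules cover all cells not used so far.
Hence $h_n \models B'$. \qed

\proofof{Theorem \ref{thm:main}}
In case 1, by Lemmas \ref{lem:mso} and \ref{lem:normal}, the unfolding
trees of $A$ whose models violate $B$ form a computable regular set, and we
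test it for emptiness.

In case 2, if $A$ is sparse, we compute its schemes by Lemma
\ref{lem:growth}, and test whether each set of Lemma \ref{lem:est} contains
all vectors. If $A$ is not sparse, Lemma \ref{lem:dense} gives
undecidability for P+E and for C+E. It then holds for every subset of
these conditions, including those of case 3.

In case 3, let $A$ be sparse. If it has short rings, we apply Theorem
\ref{thm:semilinear} in the same way to the necklace families of Lemma
\ref{lem:necklace}. Otherwise, Lemma \ref{lem:wild} gives undecidability
for P and for C, and hence for unrestricted consequents. All steps of the
decision procedures are effective in $A$, and Lemmas \ref{lem:growth} and
\ref{lem:necklace} decide its class. \qed

\end{document}
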